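\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\LD}{\operatorname{Ldim}}
\newcommand{\TD}{\operatorname{Tdim}}
\newcommand{\init}{\operatorname{init}}
\newcommand{\bin}{\operatorname{bin}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Undecidability of Learnability without Undecidability of Non-Triviality and Finiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caro showed that, in four standard learning models, no algorithm decides whether a computable function class is learnable. His proofs rest on the fact that a program for a class does not even reveal whether the class is trivial or finite.

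We show that learnability stays undecidable, with no loss in degree, when this obstacle is removed. Our classes are evaluated by deterministic finite automata that read an instance, in unary, and two parameter words once from left to right. For these classes, non-triviality and finiteness are decidable. Yet PAC learnability and uniform online learnability are $\Sigma_2$-complete, finiteness of the teaching dimension is $\Sigma_4$-complete, and universal online learnability is $\Pi^1_1$-complete. These bounds match the upper bounds for arbitrary computable classes. If instances are words, a single parameter word already makes PAC learnability undecidable. Finiteness of the teaching dimension is undecidable even for automatic classes, whose entire first-order theory is decidable.
\end{abstract}

\section{Introduction}

Given a description of a function class, can we tell whether the class is learnable? Caro \cite{Car21} proved that in general we cannot. His theorem covers PAC binary classification, teacher-learner interactions, and uniform and universal online learning. It holds both in the sense of uncomputability (Turing undecidability) and in the sense of unprovability (G\"odel undecidability).

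In that theorem, a class is described by an arbitrary program that maps a parameter and an instance to a label. Such a description hides almost everything. One cannot tell from it whether the class has more than one element, or whether it is finite, and Caro derives his results from precisely these two facts.

This leaves two questions. Is learnability still undecidable for descriptions so simple that non-triviality and finiteness can be decided? And how undecidable is it? We answer both. Finite automata provide descriptions for which non-triviality and finiteness are decidable, while each of the four learnability problems is exactly as hard as it is for arbitrary programs.

\subsection{Overview of the Results}

A \emph{three-tape class} is a class of functions $h_{u,v}:\IN\to\{0,1\}$, indexed by all pairs of words $(u,v)$, such that a single deterministic one-way finite automaton with three read-only tapes computes $h_{u,v}(n)$ from $(1^n,u,v)$. Evaluation thus takes linear time and constant memory. Our main result is the following.

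\begin{theorem}\label{ThmMain}
For three-tape classes, given by their automata:
\begin{enumerate}[(a)]
\item Non-triviality and finiteness are decidable.
\item PAC learnability is $\Sigma_2$-complete.
\item Finiteness of the teaching dimension is $\Sigma_4$-complete.
\item Uniform online learnability is $\Sigma_2$-complete.
\item Universal online learnability is $\Pi^1_1$-complete.
\end{enumerate}
The upper bounds in (b)--(e) hold for all computable classes. The reductions produce only infinite classes. These have VC-dimension at most $5$ in (c), and at most $2$ in (d) and (e).
\end{theorem}

Three-tape classes are computable, so Theorem \ref{ThmMain} implies the Turing undecidability of all four problems for computable classes. It also shows that the teaching and online problems keep their full difficulty on classes that are known to be PAC learnable.

We obtain G\"odel undecidability as well (Corollary \ref{CrlGoedel}). For example, under a soundness assumption, some three-tape class is universally online learnable although this cannot be proved from ZFC together with \emph{all true sentences of first-order arithmetic}.

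If instances are words rather than unary numbers, two of the four problems remain undecidable with one tape fewer.

\begin{theorem}\label{ThmTwoTapes}
For classes computed by deterministic one-way automata with one instance tape and one parameter tape, non-triviality and finiteness are decidable, but:
\begin{enumerate}[(a)]
\item No algorithm distinguishes $\VC\leq 2$ from $\VC=\infty$.
\item Finiteness of the teaching dimension is undecidable. For automatic classes, where the two heads move in lockstep, it is $\Sigma_1$-complete.
\end{enumerate}
\end{theorem}

The idea behind Theorem \ref{ThmMain} is that one run of an automaton cannot verify a computation written in the parameters, but two runs can. We arrange that a hypothesis is positive on two instances $s<t$ only if its parameters contain a correct computation from time $s$ to time $t$. Equivalence tests for automata, which suffice to decide finiteness, cannot detect whether two runs both accept. The complexity measures of learning theory can.

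\subsection{Related Work}

For computable classes, $\Sigma_2$-completeness of PAC learnability is known \cite{Sch99,Zha18,Ste22}. Sterkenburg \cite{Ste22} also treats computable learners, and Calvert \cite{Cal15} proves $\Sigma_3$-completeness for effective classes over Cantor space. Beros, Gao, and Zilles \cite{BGZ16} show that finiteness of the teaching dimension is $\Sigma_5$-complete for uniformly recursively enumerable (r.e.) families. In the last two settings, hypotheses need not be computable, which accounts for the higher levels. All of these works describe classes by unrestricted programs. Caro \cite{Car21} asks whether undecidability persists for infinite classes, and Theorem \ref{ThmMain} includes a positive answer.

Universal online learning is due to Bousquet et al.\ \cite{BHMHY21}. Kaloci\'nski and Steifer \cite{KS25} study computable learners in this model, using the closure of the class in $\{0,1\}^\IN$. Over $\IN$, universal online learnability amounts to countability of this closure, and countability of effectively closed sets is a classical $\Pi^1_1$-complete problem (see \cite{CR98}). For unrestricted programs, the level $\Pi^1_1$ is therefore to be expected. Our contribution is that finite automata attain it.

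We use several ideas from automata theory. Rabin and Scott \cite{RS59} introduced multitape automata and showed that their intersection problem is undecidable. Harju and Karhum\"aki \cite{HK91} showed that equivalence is decidable. Splitting the verification of a computation into two interleaved checks is a classical device, see \cite{Har67}. Analytical hardness results for automatic graphs appear in \cite{KL10}. Theorem \ref{ThmMain}(a) is close to the decidability of recognizability \cite{CCG06}, and we give a short direct proof. Theorem \ref{ThmTwoTapes}(a) uses an undecidable problem from \cite{CHK99}.

The closest antecedent of Theorem \ref{ThmTwoTapes}(b) is the recent proof by Barcel\'o, Figueira, and Morvan \cite{BFM26} that finite colorability of automatic graphs is undecidable. Like them, we spread configurations out between blocks of a filler symbol and contrast accepting with rejecting machines. They use shift graphs and a parity coloring, whereas we use the pigeonhole principle and periodic test words.

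\subsection{Structure of the Paper}

Section \ref{SctPrelim} fixes the learning models and the automata. Section \ref{SctDecidable} proves the decidability statements. Section \ref{SctUndecidable} gives the main construction and then treats PAC learning, teaching, online learning, and G\"odel undecidability in turn. Section \ref{SctConclusion} lists open questions. Appendix \ref{AppProofs} contains two deferred proofs, and Appendix \ref{AppHierarchies} states the facts from computability theory that we need.

\section{Preliminaries on Learning Theory and Automata}\label{SctPrelim}

\subsection{Learning Models and Their Complexity Measures}

We write $\IN=\{0,1,2,\ldots\}$ and identify $\{0,1\}$-valued functions with sets. Let $\cH$ be a countable class of subsets of a countable domain. We call $\cH$ \emph{trivial} if $|\cH|=1$.

\begin{definition}
A finite set $X$ is \emph{shattered} by $\cH$ if each subset of $X$ equals $h\cap X$ for some $h\in\cH$. The supremum of the sizes of shattered sets is $\VC(\cH)$.

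A set $X$ \emph{teaches} $h\in\cH$ if no other member of $\cH$ agrees with $h$ on $X$. The teaching dimension $\TD(\cH)$ is the supremum, over $h\in\cH$, of the least size of a set that teaches $h$.

A \emph{Littlestone tree} of depth $d\leq\infty$ assigns a point $x_\tau$ to each binary string $\tau$ with $|\tau|<d$, subject to the following condition. For each finite binary string $\sigma$ with $|\sigma|\leq d$, some $h\in\cH$ satisfies $h(x_\tau)=b$ whenever $\tau b$ is a prefix of $\sigma$, $b\in\{0,1\}$. The supremum of the finite depths of such trees is $\LD(\cH)$.
\end{definition}

The teaching problem for $\cH$ counts as solvable if $\TD(\cH)<\infty$ \cite{GK95,Car21}. We use the other three models only through their characterizations.

\begin{theorem}[\cite{BEHW89,Lit88,BHMHY21}]
The class $\cH$ is PAC learnable iff $\VC(\cH)<\infty$. It is uniformly online learnable iff $\LD(\cH)<\infty$. It is universally online learnable iff it has no infinite Littlestone tree.
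\end{theorem}

The points along a branch of a Littlestone tree are distinct, since a repeated point could not receive both labels. Applying this to the all-ones branch gives the second inequality in
\begin{equation}\label{EqDims}
\VC(\cH)\leq\LD(\cH)\leq\sup_{h\in\cH}|h|.
\end{equation}

As in \cite{Car21}, a \emph{computable class} has the form $\{G(m,\cdot)\mid m\in\IN\}$ for a total computable $G:\IN^2\to\{0,1\}$, and is given by a code for $G$.

\begin{lemma}\label{LmmUpper}
On codes of computable classes, $\VC<\infty$ and $\LD<\infty$ are $\Sigma_2$ conditions, $\TD<\infty$ is a $\Sigma_4$ condition, and having no infinite Littlestone tree is a $\Pi^1_1$ condition.
\end{lemma}
\begin{proof}
See Appendix \ref{AppProofs}.
\end{proof}

\subsection{Function Classes Computed by Finite Automata}

A \emph{$k$-tape automaton} has $k$ read-only tapes, each holding a word over a finite alphabet followed by an end marker. It has finitely many states, including an initial state and two halting states, ``accept'' and ``reject.'' Each non-halting state is assigned one tape. In that state, the automaton consumes the next symbol of that tape, and the state and the symbol determine the next state. Non-halting states record which end markers have been consumed, and an exhausted tape is never read again. In particular, every run halts. These are the usual deterministic one-way multitape automata.

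\begin{theorem}[\cite{HK91}]\label{ThmHK}
It is decidable whether two $k$-tape automata accept the same tuples.
\end{theorem}

A relation on words is \emph{automatic} if its tuples, written on parallel tracks and padded to equal length, form a regular language. Automatic relations are effectively closed under first-order definitions, and first-order sentences about them are decidable \cite{KN95}. A multitape automaton can test an automatic relation between two delimited blocks on different tapes by advancing the two heads in turn.

We write configurations of a one-tape Turing machine as words, attaching the state to the scanned cell. The one-step relation $\to$ is then automatic, and the accepting configurations form a regular language. If numerical inputs are written in unary on parallel tracks, then the map $\init$ from inputs to initial configurations is automatic as well.

\begin{definition}
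The \emph{three-tape class} of a $3$-tape automaton $A$ consists of the sets
\[
h_{u,v}=\{n\in\IN\mid A\text{ accepts }(1^n,u,v)\},
\]
where $u$ and $v$ range over all words. The \emph{two-tape class} of a $2$-tape automaton $A$ consists of the sets $h_y=\{x\mid A\text{ accepts }(x,y)\}$. In either case we denote the class by $\cH_A$. An \emph{automatic class} is a two-tape class given by an automatic relation $\{(x,y)\mid x\in h_y\}$.
\end{definition}

After numbering words, $\cH_A$ is a computable class, and a code for it can be computed from $A$. Lemma \ref{LmmUpper} therefore supplies all upper bounds in Theorem \ref{ThmMain}(b)--(e).

\section{Decidability of Non-Triviality and Finiteness}\label{SctDecidable}

For three-tape classes, finiteness is equivalent to periodicity with explicit constants.

\begin{proposition}\label{PrpFinite}
Let $A$ be a $3$-tape automaton with $q$ states, and let $L=q!$. Then $\cH_A$ is finite iff
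\begin{equation}\label{EqPeriodic}
h_{u,v}(n+L)=h_{u,v}(n)\qquad\text{for all }u,v\text{ and all }n\geq q.
\end{equation}
\end{proposition}
\begin{proof}
If \eqref{EqPeriodic} holds, each hypothesis is determined by its first $q+L$ values, so $\cH_A$ is finite.

For the converse, first fix $u,v$. Let $s_i$ be the state in which $A$, run on $(1^n,u,v)$ with $n\geq i$, is about to read the $(i+1)$st symbol of the first tape. This state does not depend on $n$, and it is undefined if $A$ halts earlier. If some $s_i$ is undefined, then $h_{u,v}$ is eventually constant. Otherwise, for all large $i$, the parameter heads do not move between $s_i$ and $s_{i+1}$. For such $i$, both $s_{i+1}$ and $h_{u,v}(i)$ are determined by $s_i$. In either case, $h_{u,v}$ is eventually periodic with period $L$.

Now let $\cH_A$ be finite. Then there is an $N$ such that $h(n+L)=h(n)$ for all $h\in\cH_A$ and $n\geq N$. Suppose that \eqref{EqPeriodic} fails for some $u,v$ and $n\geq q$. Then $s_0,\ldots,s_n$ are defined, so $s_i=s_j$ for some $i<j\leq n$. Between these two moments, $A$ consumes $1^{j-i}$, a factor of $u$, and a factor of $v$, but no end marker. Insert $r$ further copies of these two factors to obtain words $u_r,v_r$. Then
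\[
h_{u_r,v_r}\bigl(m+r(j-i)\bigr)=h_{u,v}(m)\qquad\text{for all }m\geq j.
\]
Hence $h_{u_r,v_r}$ takes different values at $n+r(j-i)$ and $n+r(j-i)+L$. For $r=N$, this contradicts the choice of $N$.
\end{proof}

\begin{corollary}\label{CrlDecidable}
For both three-tape and two-tape classes, it is decidable whether $\cH_A=\{\emptyset\}$, whether $\cH_A$ is trivial, and whether $\cH_A$ is finite.
\end{corollary}
\begin{proof}
For the first question, use Theorem \ref{ThmHK} to compare $A$ with an automaton that always rejects. For the second, compare $A$ with the automaton that ignores its parameters and simulates $A$ on empty parameters.

A fixed number of additional ones can be simulated in the finite control. Thus the maps $(1^n,u,v)\mapsto h_{u,v}(n+q)$ and $(1^n,u,v)\mapsto h_{u,v}(n+q+L)$ are computed by $3$-tape automata, and Theorem \ref{ThmHK} decides \eqref{EqPeriodic}.

For two tapes, fixing either argument of the accepted relation yields a regular language. If $\cH_A$ is finite, then finitely many instances distinguish its members, so the parameters defining any one member form a regular language. The relation is then \emph{recognizable}, that is, a finite union of products of regular languages. Conversely, a recognizable relation defines a finite class. Recognizability is decidable for deterministic multitape automata \cite{CCG06}.
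\end{proof}

This proves Theorem \ref{ThmMain}(a) and the decidability statement of Theorem \ref{ThmTwoTapes}.

\section{Undecidability of Learnability}\label{SctUndecidable}

\subsection{From Graphs to Function Classes}

Let $E\subseteq\IN^2$ be an r.e.\ set, viewed as a directed graph. A \emph{path} is a sequence of edges, each starting where the previous one ends. Let $\lambda(E)\leq\infty$ be the supremum of the numbers of edges of finite paths.

We first replace each edge by computations whose durations identify that edge. For $w\geq1$, let $\pi(w)=(k,l)$, where $k$ and $l$ are the exponents of $2$ and $3$ in the prime factorization of $w$. We call the words $c_k={\diamond}1^k$, $k\in\IN$, \emph{checkpoints}. Given a binary relation $\vdash$ on words, a \emph{transit from $k$ to $l$ of duration $t\geq1$} is a sequence
\[
c_k=b_0\vdash b_1\vdash\cdots\vdash b_t=c_l
\]
in which none of $b_1,\ldots,b_{t-1}$ is a checkpoint.

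\begin{lemma}\label{LmmClock}
From an index of $E$, one can compute an alphabet $\Delta$ and an automatic relation $\vdash$ on $\Delta^*$ such that, for some set $D$ of positive integers:
\begin{enumerate}[(i)]
\item A transit from $k$ to $l$ of duration $t$ exists iff $t=2^w$ for some $w\in D$ with $\pi(w)=(k,l)$.
\item We have $\pi(D)=E$, and each edge has infinitely many preimages in $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
We run a semi-decision procedure for $E$ alongside a $w$-bit counter. Appendix \ref{AppProofs} gives the details.
\end{proof}

\begin{definition}
A \emph{schedule} is either the empty set or a set $\{t_0<\cdots<t_r\}\subseteq\IN$, $r\geq0$, such that $t_i-t_{i-1}=2^{w_i}$ with $w_i\in D$ for $1\leq i\leq r$, and $\pi(w_1),\ldots,\pi(w_r)$ is a path. We write $\cS_E$ for the class of schedules and $\cS_E^\downarrow$ for the class of their subsets.
\end{definition}

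Both classes contain every singleton, so both are infinite. The next result is the core of the construction.

\begin{theorem}\label{ThmSchedules}
Both $\cS_E$ and $\cS_E^\downarrow$ are three-tape classes. Automata for them can be computed from an index of $E$.
\end{theorem}
\begin{proof}
Let $\circ,\bullet$ be new symbols. The automaton for $\cS_E$ accepts $(1^n,u,v)$ iff, for some $m\geq n$,
\[
u={\circ}\,a_0\,{\circ}\,a_1\cdots{\circ}\,a_{m-1},\qquad
v=\epsilon_0\,b_0\,\epsilon_1\,b_1\cdots\epsilon_m\,b_m,
\]
with $a_i,b_i\in\Delta^*$ and $\epsilon_i\in\{\circ,\bullet\}$, and
\begin{enumerate}[(1)]
\item $a_i=b_i$ for $0\leq i<n$,
\item $b_n$ is a checkpoint,
\item $a_i\vdash b_{i+1}$ for $n\leq i<m$.
\end{enumerate}
For each $1$ on the first tape, the automaton compares the next blocks of $u$ and $v$ for equality. At the end marker of the first tape, it reads one block of $v$ alone and tests (2). It then tests $\vdash$ on the remaining pairs of blocks, and checks that $u$ and $v$ run out of blocks together. Finite memory suffices throughout.

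Suppose that $h_{u,v}$ is non-empty, with minimum $s$ and maximum $t$. Condition (1) for $t$ and condition (3) for $s$ together give
\[
b_s\vdash b_{s+1}\vdash\cdots\vdash b_t.
\]
They also imply (1) and (3) for every $n\in[s,t]$. Thus $h_{u,v}$ consists exactly of those $n\in[s,t]$ for which $b_n$ is a checkpoint. By Lemma \ref{LmmClock}(i), it is a schedule.

Conversely, let $\{t_0<\cdots<t_r\}$ be a schedule. Concatenating transits gives a sequence $b_{t_0}\vdash b_{t_0+1}\vdash\cdots\vdash b_{t_r}$ with checkpoints exactly at $t_0,\ldots,t_r$. If $r=0$, take $b_{t_0}=c_0$. Let $b_i$ be the empty word for $i<t_0$, let $m=t_r$, and let $a_i=b_i$ for $i<m$. Then $h_{u,v}$ is the given schedule. The empty set arises from empty parameters.

For $\cS_E^\downarrow$, require in addition that $\epsilon_n=\bullet$. This intersects each hypothesis above with the set $\{n\mid\epsilon_n=\bullet\}$, which can be chosen freely.
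\end{proof}

\begin{lemma}\label{LmmRigid}
Let $E$ be acyclic, and let $s<t$ belong to a schedule $T$. Then $T\cap[s,t]$ and the corresponding path depend only on $s$ and $t$. Consequently, $\VC(\cS_E)\leq2$.
\end{lemma}
\begin{proof}
Write $t-s=2^{w_1}+\cdots+2^{w_r}$ as the sum of the successive gaps in $T\cap[s,t]$. Since $E$ is acyclic, the edges $\pi(w_i)$ are distinct, and hence so are the $w_i$. The binary expansion of $t-s$ therefore determines the set $\{w_1,\ldots,w_r\}$. A set of edges of an acyclic graph can be arranged into a path in at most one way, so the order of the $w_i$ is determined too.

It follows that if three points lie in one schedule, then every schedule containing the outer two contains the middle one. No three points are shattered.
\end{proof}

\subsection{Undecidability in PAC Binary Classification}

\begin{proposition}\label{PrpVC}
We have $\VC(\cS_E^\downarrow)=\LD(\cS_E^\downarrow)=1+\lambda(E)$.
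\end{proposition}
\begin{proof}
By Lemma \ref{LmmClock}(ii), the supremum of the sizes of schedules is $1+\lambda(E)$. Each schedule is shattered by $\cS_E^\downarrow$. Now apply \eqref{EqDims}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}(b)]
The condition $\lambda(E)<\infty$ is $\Sigma_2$-hard by Lemma \ref{LmmHard}(i). Theorem \ref{ThmSchedules} and Proposition \ref{PrpVC} reduce it to PAC learnability of a three-tape class.
\end{proof}

With a single parameter word, the automaton can no longer compare two parts of the parameter with each other. We therefore need a different construction, based on the \emph{mixed modification} of Post's correspondence problem.

\begin{theorem}[\cite{CHK99}]\label{ThmMMPCP}
Given finite alphabets $\Lambda,\Omega$ and morphisms $g_0,g_1:\Lambda^*\to\Omega^*$, it is undecidable whether there are letters $a_1,\ldots,a_n\in\Lambda$ and distinct strings $\sigma,\tau\in\{0,1\}^n$ with
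\[
g_{\sigma_1}(a_1)\cdots g_{\sigma_n}(a_n)=g_{\tau_1}(a_1)\cdots g_{\tau_n}(a_n).
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{ThmTwoTapes}(a)]
Given an instance of this problem, let $\Gamma=\Lambda\times\{0,1\}$, and assume that $\Lambda,\Gamma,\Omega$ are disjoint. Define morphisms on $\Gamma^*$ by $f(a,i)=a$ and $g(a,i)=g_i(a)$. The instance has a solution iff the map $r\mapsto(f(r),g(r))$ is not injective. For $y\in\Gamma^*$, put
\[
h_y=\{f(p)\,c\,g(s)\mid y=pcs,\ p,s\in\Gamma^*,\ c\in\Gamma\}.
\]
These sets form a two-tape class. The automaton checks $f$ letter by letter until it meets a letter of $\Gamma$ in the instance. It compares that letter with the next letter of $y$, and then checks $g$ on the remainder. Note that a point of $h_y$ determines the position of $c$ in $y$, because $f$ preserves length.

Suppose that the map is injective, and consider three points of some $h_y$. Write $y=p\,c\,r\,c'\,s$, where $c$ and $c'$ are at the outer two of the three positions. If $h_{y'}$ contains the outer two points, then $y'=p'\,c\,r'\,c'\,s'$ with
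\[
f(p')=f(p),\quad f(p'cr')=f(pcr),\quad g(r'c's')=g(rc's),\quad g(s')=g(s).
\]
Cancelling gives $f(r')=f(r)$ and $g(r')=g(r)$, so $r'=r$. Together with the first and last equations, this shows that $h_{y'}$ contains the middle point. Hence $\VC\leq2$.

Now suppose that two words $r\neq r'$ have the same image. They have equal length. After cancelling their longest common prefix, we may assume that their first letters differ. Write $r=cs$ with $c\in\Gamma$. Given $d$, consider the points
\[
x_i=f(r)^{i-1}\,c\,g(s)\,g(r)^{d-i},\qquad 1\leq i\leq d.
\]
For $y=r_1\cdots r_d$ with $r_i\in\{r,r'\}$, we have $x_i\in h_y$ iff $r_i=r$. Thus these $d$ points are shattered, and $\VC=\infty$. Theorem \ref{ThmMMPCP} completes the proof.
\end{proof}

\subsection{Undecidability in Teacher-Learner Interactions}

Let $E\subseteq\IN^2$ be r.e., and put $E(k)=\{l\mid(k,l)\in E\}$. We build a class containing a hypothesis $g_k$ for each $k$. Four examples will teach $g_k$ if $E(k)$ is finite, and more than $k$ will be needed otherwise.

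Write $x_n=3n+2$, $y_n=3n+3$, and $z_n=3n+4$ for $n\in\IN$. For $j\leq k$ and $B\subseteq\{0,1\}$, define
\[
g_k=\{0,1,x_k\},\qquad g^B_{k,l,j}=B\cup\{x_k,y_j\}\cup\{z_n\mid n\geq l\}.
\]

\begin{lemma}\label{LmmTeachingClass}
From an index of $E$, one can compute an automaton for a three-tape class $\cT_E$ with the following properties. The class contains every $g_k$. Its other members have the form $g^B_{k,l,j}$. For $j\leq k$, it contains $g^{\{0,1\}}_{k,l,j}$ iff $(k,l)\in E$.
\end{lemma}
\begin{proof}
Fix a deterministic Turing machine that accepts exactly the pairs in $E$. Write the first parameter as $u=\eta u'$, where $\eta$ is its longest prefix over the alphabet $\{0,1\}^3$. This alphabet is disjoint from all other symbols used. Let $k,l,j$ be the numbers of leading ones on the three tracks of $\eta$.

We use two conditions $V_0$ and $V_1$. Both require that
\[
u'=\#a_0\cdots\#a_{m-1},\qquad v=\#b_0\cdots\#b_m
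\]
for some $m\geq0$ and some words $a_i,b_i$ over the configuration alphabet. In addition:
\begin{itemize}
\item $V_0$ requires that $a_i=b_i$ for $i<m$.
\item $V_1$ requires that $b_0=\init(k,l)$, that $a_i\to b_{i+1}$ for $i<m$, and that $b_m$ is accepting.
\end{itemize}
Either condition alone can be tested in one pass. For $V_1$, the automaton compares $\eta$ with $b_0$ and then each $a_i$ with $b_{i+1}$. For a given $\eta$, some $u',v$ satisfy both conditions iff $(k,l)\in E$.

Let $h_{u,v}=g_k$ if $j>k$. Otherwise, let $h_{u,v}=g^B_{k,l,j}$ with $B=\{i\mid V_i\text{ holds}\}$. This class has the stated properties.

To evaluate it, the automaton first reads up to two instance symbols. If the instance is $i\in\{0,1\}$, it tests whether $j>k$ or $V_i$ holds. Otherwise the instance is $x_n$, $y_n$, or $z_n$ for some $n$. By reading one letter of $\eta$ for every three further ones, and then finishing whichever of the two words remains, the automaton determines the order relations among $n,k,l,j$. These and the residue of the instance modulo $3$ determine the answer.
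\end{proof}

\begin{proposition}\label{PrpTeaching}
We have $\TD(\cT_E)<\infty$ iff $E(k)$ is finite for all but finitely many $k$. Moreover, $\VC(\cT_E)\leq5$.
\end{proposition}
\begin{proof}
Each member $g^B_{k,l,j}$ is taught by $\{0,1,x_k,y_j,z_l,z_{l-1}\}$, where we omit $z_{l-1}$ if $l=0$. Each $g_k$ is taught by the $k+2$ points $x_k,y_0,\ldots,y_k$.

Suppose that $E(k)$ is finite, and let $n$ be an upper bound for it. Apart from $g_k$, the only members containing $0,1,x_k$ are the $g^{\{0,1\}}_{k,l,j}$ with $l\in E(k)$. All of these contain $z_n$. Thus $\{0,1,x_k,z_n\}$ teaches $g_k$.

Suppose that $E(k)$ is infinite, and let a finite set $X$ teach $g_k$. Choose $l\in E(k)$ larger than every $n$ with $z_n\in X$. For each $j\leq k$, the member $g^{\{0,1\}}_{k,l,j}$ differs from $g_k$ only at $y_j$ and at the points $z_n$ with $n\geq l$. Hence $y_0,\ldots,y_k\in X$, and $|X|>k$. This proves the equivalence.

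A shattered set contains at most one of the $x_n$, one of the $y_n$, and one of the $z_n$, besides $0$ and $1$. So it has at most five points.
\end{proof}

Theorem \ref{ThmMain}(c) follows from Lemma \ref{LmmTeachingClass}, Proposition \ref{PrpTeaching}, and Lemma \ref{LmmHard}(ii).

We now turn to automatic classes. Here $\TD\leq d$ is decidable for every $d$, because it is expressed by the first-order sentence
\begin{equation}\label{EqFO}
\forall y\ \exists x_1\cdots\exists x_d\ \forall y'\
\Bigl(\bigwedge_{i=1}^d h_y(x_i)=h_{y'}(x_i)\ \Longrightarrow\ \forall x\ h_y(x)=h_{y'}(x)\Bigr).
\end{equation}
Any undecidability must therefore come from the size of a finite teaching dimension.

Let $M$ be a deterministic Turing machine, started in a non-halting state on an empty one-way infinite tape. Its configurations begin with a marker $\triangleright$, which occurs nowhere else and is never scanned. We allow trailing blanks. Accepting and rejecting configurations have no successors.

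A \emph{row} is a two-track word whose top and bottom tracks are configurations $\gamma\to\gamma'$ of equal length. With a new filler symbol $\square$, a \emph{layout} is a word in
\[
\square^*\,r_1\,\square^+\,r_2\,\square^+\cdots r_T\,\square^+,\qquad T\geq1,
\]
where the $r_i$ are rows, the top of $r_1$ is initial, and the bottom of $r_T$ is accepting. Consecutive rows need not match, so the layouts form a regular language.

Let $y$ be a layout and $x\in\{0,1\}^{|y|}$. Among the positions occupied by $r_i$, take the first at which $x$ has a $1$, and let $\rho_i$ be the letter of $y$ there. If there is no such position, put $\rho_i=(\bot,\bot)$ for a new symbol $\bot$. We say that $x$ \emph{refutes} $y$ if, for some $i<T$, the bottom of $\rho_i$ differs from the top of $\rho_{i+1}$.

\begin{definition}
Let $y$ be a word of length $n$ over the alphabet of layouts, which we take to be disjoint from $\{0,1,\star\}$. Put
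\[
h_y=\begin{cases}
\{\star^n,y\}\cup\{x\in\{0,1\}^n\mid x\text{ refutes }y\}&\text{if $y$ is a layout,}\\
\{\star^n\}&\text{otherwise.}
\end{cases}
\]
Let $\mathcal{L}_M$ be the class of these sets.
\end{definition}

To test refutation in lockstep, it suffices to remember the most recent $\rho_i$ and a few flags. Hence $\mathcal{L}_M$ is an automatic class, and its automaton is computable from $M$.

\begin{proposition}\label{PrpLayouts}
If $M$ rejects, then $\TD(\mathcal{L}_M)<\infty$. If $M$ accepts, then $\TD(\mathcal{L}_M)=\infty$.
\end{proposition}
\begin{proof}
Suppose that $M$ rejects. Number the cells of a configuration from $0$, and choose $P$ such that the head always stays in cells below $P$. Fix $n$. For each residue $j$ modulo $P$, let $x^{(j)}\in\{0,1\}^n$ have its ones exactly at the positions congruent to $j$. We claim that every layout of length $n$ is refuted by one of these $P$ words.

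Assume that a layout $y$ is refuted by none of them. Let $r_1$ start at a position congruent to $j$. For $x^{(j)}$, we have $\rho_1=(\triangleright,\triangleright)$. The top of $\rho_2$ is then $\triangleright$, so $\rho_2$ is the first letter of $r_2$. By induction, every row starts at a position congruent to $j$.

Consequently, for $0\leq c<P$, the word $x^{(j+c)}$ selects cell $c$ in every row that has such a cell, and nothing in the other rows. The bottom of $r_i$ and the top of $r_{i+1}$ thus have the same truncation to the first $P$ cells. By induction on $i$, the truncated bottom of $r_i$ contains the head and is a prefix of the true configuration of $M$ after $i$ steps, extended by blanks. As the bottom of $r_T$ is accepting, $M$ accepts. This contradiction proves the claim.

The hypothesis $\{\star^n\}$ is therefore taught by $\star^n$ and the $P$ words $x^{(j)}$. For a layout $y$, the single point $y$ teaches $h_y$. Hence $\TD(\mathcal{L}_M)\leq P+1$.

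Now suppose that $M$ accepts. Write its run as matching rows $r_1,\ldots,r_T$ of a common length $s$. Given $d$, let
\[
n=(s+1)(T+d)\,2^{d(s+1)},
\]
and let $X$ be any set of at most $d$ instances. Cut the $n$ positions into consecutive segments of length $s+1$. By the pigeonhole principle, there are $T+d$ segments such that each $x\in X\cap\{0,1\}^n$ reads the same on all of them.

Write $r_1\square,\ldots,r_T\square$, in order, into any $T$ of these segments, and fill all other positions with $\square$. Each $x\in X\cap\{0,1\}^n$ selects the same cell in every row, or nothing in every row. It therefore does not refute the resulting layout. We obtain $\binom{T+d}{T}>d$ different layouts in this way, so one of them, say $y$, is not in $X$. Then $h_y$ agrees on $X$ with $h_{\square^n}=\{\star^n\}$. Thus $X$ does not teach $\{\star^n\}$, and $\TD(\mathcal{L}_M)>d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmTwoTapes}(b)]
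By \eqref{EqFO}, the problem is in $\Sigma_1$ for automatic classes. For hardness, let $N$ be a Turing machine. The recursion theorem yields, computably in $N$, a machine $M$ that runs two processes in parallel. One simulates $N$ on the empty input, and the other searches for a $d$ with $\TD(\mathcal{L}_M)\leq d$. If the simulation halts first, $M$ rejects. If the search succeeds first, $M$ accepts.

By Proposition \ref{PrpLayouts}, the search cannot succeed first. If $N$ halts, then $M$ rejects, and $\TD(\mathcal{L}_M)<\infty$. If $N$ does not halt, then the search never succeeds, and $\TD(\mathcal{L}_M)=\infty$.
\end{proof}

\subsection{Undecidability in Online Learning}

We return to schedules. For acyclic $E$, the class $\cS_E$ has VC-dimension at most $2$, but its Littlestone trees still reflect the paths of $E$.

\begin{proposition}\label{PrpLdim}
We have $\LD(\cS_E)<\infty$ iff $\lambda(E)<\infty$.
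\end{proposition}
\begin{proof}
Proposition \ref{PrpVC} gives $\LD(\cS_E)\leq1+\lambda(E)$. If $\lambda(E)=\infty$, then for each $d$ some schedule has $2^d-1$ points. Its $2^d$ initial segments are schedules, and binary search among them gives a Littlestone tree of depth $d$.
\end{proof}

\begin{proposition}\label{PrpInfiniteTree}
For acyclic $E$, the following are equivalent:
\begin{enumerate}[(i)]
\item $E$ has an infinite path.
\item $\cS_E$ has an infinite Littlestone tree.
\item $\cS_E^\downarrow$ has an infinite Littlestone tree.
\end{enumerate}
\end{proposition}
\begin{proof}
(i)$\Rightarrow$(ii). Let $e_1,e_2,\ldots$ be a path. By Lemma \ref{LmmClock}(ii), each $e_i$ has preimages $w(i,1)<w(i,0)$ in $D$. For a binary string $\sigma$, put
\[
t_\sigma=\sum_{i=1}^{|\sigma|}2^{w(i,\sigma_i)},\qquad
T_\sigma=\{t_\tau\mid\tau\text{ is a prefix of }\sigma\}.
\]
Each $T_\sigma$ is a schedule. Label the node $\tau$ by $x_\tau=t_{\tau1}$. If $\tau1$ is a prefix of $\sigma$, then $x_\tau\in T_\sigma$. If $\tau0$ is a prefix of $\sigma$, then $x_\tau$ lies strictly between the consecutive elements $t_\tau$ and $t_{\tau0}$ of $T_\sigma$, so $x_\tau\notin T_\sigma$. This is an infinite Littlestone tree.

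(ii)$\Rightarrow$(iii). This holds because $\cS_E\subseteq\cS_E^\downarrow$.

(iii)$\Rightarrow$(i). The points on the all-ones branch form an infinite set $\{t_0<t_1<\cdots\}$, each finite subset of which lies in a schedule. By Lemma \ref{LmmRigid}, the pair $t_i,t_{i+1}$ determines a non-empty path $\omega_i$, independently of the schedule. Any schedule containing $t_i,t_{i+1},t_{i+2}$ shows that $\omega_{i+1}$ starts where $\omega_i$ ends. So $\omega_0\omega_1\cdots$ is an infinite path.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}(d) and (e)]
Use the map $E\mapsto\cS_E$ of Theorem \ref{ThmSchedules}. Part (d) follows from Proposition \ref{PrpLdim} and Lemma \ref{LmmHard}(i). Part (e) follows from Proposition \ref{PrpInfiniteTree} and Lemma \ref{LmmHard}(iii). In both cases $E$ is acyclic, so $\VC(\cS_E)\leq2$ by Lemma \ref{LmmRigid}.
\end{proof}

\subsection{G\"odel Undecidability}

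The first part of the next result carries Caro's use of the second incompleteness theorem over to three-tape classes. The second part applies to theories that are far from recursively enumerable.

\begin{corollary}\label{CrlGoedel}
Fix one of the four learning models.
\begin{enumerate}[(a)]
\item Let $F$ be a consistent r.e.\ theory that contains elementary arithmetic and formalizes the proofs of this section, such as a consistent r.e.\ extension of ZFC. From $F$, one can compute an infinite three-tape class that is learnable, but not provably so in $F$.
\item Let $F$ be a first-order theory that proves no false statement of the form ``$\cH_A$ is learnable.'' Suppose either that the model is teaching and the axioms of $F$ form a $\Sigma_3$ set, or that the model is universal online learning and the axioms form a $\Sigma^1_1$ set. Then some three-tape class is learnable, but not provably so in $F$.
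\end{enumerate}
\end{corollary}
\begin{proof}
(a) Enumerate an acyclic graph $E$ as follows: search for a contradiction in $F$, and if one is found, list all pairs $(k,l)$ with $k<l$. Take $\cT_E$ for teaching and $\cS_E^\downarrow$ for the other models. By Propositions \ref{PrpVC}, \ref{PrpTeaching}, and \ref{PrpInfiniteTree}, this class is learnable iff $F$ is consistent. This equivalence is provable in $F$, so the second incompleteness theorem applies.

(b) Both $\Sigma_3$ and $\Sigma^1_1$ are closed under existential and bounded universal number quantifiers. Hence the set of automata whose classes $F$ proves learnable is $\Sigma_3$ or $\Sigma^1_1$, respectively. It is contained in the set of automata with learnable classes. By Theorem \ref{ThmMain}, the latter set is $\Sigma_4$-complete or $\Pi^1_1$-complete, respectively, so the inclusion is strict.
\end{proof}

The true sentences of first-order arithmetic form a $\Sigma^1_1$ set. Part (b) therefore gives the example from the introduction.

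\section{Conclusion and Open Questions}\label{SctConclusion}

The undecidability of learnability does not depend on the undecidability of non-triviality or finiteness. Passing from arbitrary programs to deterministic three-tape automata makes the latter two problems decidable. It leaves each of the four learnability problems at the same level of the arithmetical or analytical hierarchy.

For two-tape classes, our results are less complete, and we leave the following questions open.
\begin{itemize}
\item Are uniform and universal online learnability decidable for two-tape classes?
\item What are the exact degrees of PAC learnability and of finiteness of the teaching dimension for two-tape classes?
\end{itemize}

\begin{thebibliography}{BHMHY21}

\bibitem[BEHW89]{BEHW89}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 1989.

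\bibitem[BFM26]{BFM26}
P.~Barcel\'o, D.~Figueira, and R.~Morvan. Undecidability of colorability for automatic graphs and its consequences for separability problems. arXiv:2612.50703.

\bibitem[BGZ16]{BGZ16}
A.~Beros, Z.~Gao, and S.~Zilles. Classifying the arithmetical complexity of teaching models. \emph{ALT}, 2016.

\bibitem[BHMHY21]{BHMHY21}
O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff. A theory of universal learning. \emph{STOC}, 2021. arXiv:2011.04483.

\bibitem[Cal15]{Cal15}
W.~Calvert. PAC learning, VC dimension, and the arithmetic hierarchy. \emph{Arch. Math. Logic} 54, 2015.

\bibitem[Car21]{Car21}
M.~C. Caro. From undecidability of non-triviality and finiteness to undecidability of learnability. arXiv:2106.01382.

\bibitem[CCG06]{CCG06}
O.~Carton, C.~Choffrut, and S.~Grigorieff. Decision problems among the main subfamilies of rational relations. \emph{RAIRO Theor. Inform. Appl.} 40, 2006.

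\bibitem[CHK99]{CHK99}
J.~Cassaigne, T.~Harju, and J.~Karhum\"aki. On the undecidability of freeness of matrix semigroups. \emph{Int. J. Algebra Comput.} 9:295--305, 1999.

\bibitem[CR98]{CR98}
D.~Cenzer and J.~B. Remmel. Index sets for $\Pi^0_1$ classes. \emph{Ann. Pure Appl. Logic} 93, 1998.

\bibitem[GK95]{GK95}
S.~A. Goldman and M.~J. Kearns. On the complexity of teaching. \emph{J. Comput. Syst. Sci.} 50, 1995.

\bibitem[Har67]{Har67}
J.~Hartmanis. Context-free languages and Turing machine computations. \emph{Proc. Sympos. Appl. Math.} 19, 1967.

\bibitem[HK91]{HK91}
T.~Harju and J.~Karhum\"aki. The equivalence problem of multitape finite automata. \emph{Theor. Comput. Sci.} 78, 1991.

\bibitem[KL10]{KL10}
D.~Kuske and M.~Lohrey. Some natural decision problems in automatic graphs. \emph{J. Symb. Logic} 75, 2010.

\bibitem[KN95]{KN95}
B.~Khoussainov and A.~Nerode. Automatic presentations of structures. \emph{Logic and Computational Complexity}, LNCS 960, 1995.

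\bibitem[KS25]{KS25}
D.~Kaloci\'nski and T.~Steifer. Computable universal online learning. arXiv:2510.18352.

\bibitem[Lit88]{Lit88}
N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Mach. Learn.} 2, 1988.

\bibitem[Rog67]{Rog67}
H.~Rogers. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.

\bibitem[RS59]{RS59}
M.~O. Rabin and D.~Scott. Finite automata and their decision problems. \emph{IBM J. Res. Dev.} 3, 1959.

\bibitem[Sch99]{Sch99}
M.~Schaefer. Deciding the Vapnik--\v{C}ervonenkis dimension is $\Sigma^p_3$-complete. \emph{J. Comput. Syst. Sci.} 58, 1999.

\bibitem[Ste22]{Ste22}
T.~F. Sterkenburg. On characterizations of learnability with computable learners. \emph{COLT}, 2022. arXiv:2202.05041.

\bibitem[Zha18]{Zha18}
K.~Zhao. A statistical learning approach to a problem of induction. Preprint, 2018.

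\end{thebibliography}

\appendix

\section{Proofs}\label{AppProofs}

\begin{proof}[Proof of Lemma \ref{LmmUpper}]
The conditions $\VC\geq d$ and $\LD\geq d$ are witnessed by finitely many points and parameters, so they are $\Sigma_1$. Finiteness of either dimension is therefore $\Sigma_2$. The condition $\TD<\infty$ reads
\[
\exists d\ \forall m\ \exists X\ \forall m',n\ \Bigl(|X|\leq d\ \wedge\ \bigl(G(m,\cdot)|_X=G(m',\cdot)|_X\Rightarrow G(m,n)=G(m',n)\bigr)\Bigr),
\]
where $X$ ranges over explicitly listed finite sets. This is $\Sigma_4$. Finally, an infinite Littlestone tree is a function $\tau\mapsto x_\tau$ satisfying an arithmetical condition, so its existence is $\Sigma^1_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LmmClock}]
Construct a deterministic one-tape machine $M$ whose input $(k,l,w)$ is written in unary on three tracks that it never alters. It first checks, in polynomial time, that $\pi(w)=(k,l)$. It then runs a semi-decision procedure for $(k,l)\in E$. Thus $M$ accepts iff $\pi(w)=(k,l)\in E$, and for each fixed edge $(k,l)$ its running time is bounded by a polynomial in $w$. In this proof, we let an accepting configuration be its own successor.

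Let $\bin_w(i)$ be the $w$-bit binary representation of $i$. Write $\langle\gamma,z\rangle$ for a configuration $\gamma$ and a bit string $z$ on parallel tracks, over an alphabet disjoint from $\{\diamond,1\}$. The relation $\vdash$ consists of the following pairs:
\begin{enumerate}[(1)]
\item $c_k\vdash\langle\init(k,l,w),\bin_w(1)\rangle$, for all $k,l\geq0$ and $w\geq1$.
\item $\langle\gamma,\bin_w(i)\rangle\vdash\langle\gamma',\bin_w(i+1)\rangle$, if $\gamma\to\gamma'$ and $1\leq i<2^w-1$.
\item $\langle\gamma,\bin_w(2^w-1)\rangle\vdash c_l$, if $\gamma$ is accepting and its second input track holds $1^l$.
\end{enumerate}
Since $\init$, $\to$, and binary increment are automatic, so is $\vdash$. An automaton for it is computable from $M$.

Every transit uses (1) once, then (2) exactly $2^w-2$ times, and then (3) once. Its duration is $2^w$. A first step with parameters $(k,l,w)$ extends to a transit iff $M$ accepts $(k,l,w)$ within $2^w-2$ steps, and this transit ends at $c_l$. So (i) holds for
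\[
D=\{w\geq1\mid M\text{ accepts }(\pi(w),w)\text{ within }2^w-2\text{ steps}\}.
\]
By construction, $\pi(D)\subseteq E$. If $(k,l)\in E$, the polynomial time bound shows that $2^k3^l5^s\in D$ for all large $s$. This proves (ii).
\end{proof}

\section{The Arithmetical and Analytical Hierarchies}\label{AppHierarchies}

A set of numbers is $\Sigma_n$ if it is defined by $n$ alternating blocks of number quantifiers, beginning with $\exists$, in front of a decidable condition. It is $\Sigma^1_1$ if it is defined by an existential function quantifier in front of an arithmetical condition, and $\Pi^1_1$ if its complement is $\Sigma^1_1$. Hardness and completeness refer to computable many-one reductions. A $\Sigma_4$-complete set is not $\Sigma_3$, and a $\Pi^1_1$-complete set is not $\Sigma^1_1$.

Let $W_e$ be the $e$th r.e.\ set, and let $W_e^{\emptyset'}$ be its analogue relative to the halting problem. We use three classical facts \cite[Chapters 14 and 16]{Rog67}.
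\begin{itemize}
\item The set $\{e\mid W_e\text{ is finite}\}$ is $\Sigma_2$-complete.
\item The set $\{e\mid W_e\text{ is cofinite}\}$ is $\Sigma_3$-complete. By relativization, $\{e\mid W_e^{\emptyset'}\text{ is cofinite}\}$ is $\Sigma_4$-complete.
\item For each $\Pi^1_1$ set $C$, there are uniformly computable trees $T_e\subseteq\IN^{<\IN}$ such that $e\in C$ iff $T_e$ has no infinite branch.
\end{itemize}

\begin{lemma}\label{LmmHard}
For r.e.\ graphs $E\subseteq\IN^2$, given by their indices:
\begin{enumerate}[(i)]
\item The condition $\lambda(E)<\infty$ is $\Sigma_2$-hard, even for acyclic $E$.
\item The condition that $E(k)$ is finite for all but finitely many $k$ is $\Sigma_4$-hard.
\item The condition that $E$ has no infinite path is $\Pi^1_1$-hard, even for acyclic $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take $E=\{(k,l)\in W_e\times W_e\mid k<l\}$.

(ii) The predicate $k\in W_e^{\emptyset'}$ is $\Sigma_2$. Hence there is a computable $f$ such that it holds iff $W_{f(e,k)}$ is finite. Take $E=\{(k,l)\mid l\in W_{f(e,k)}\}$.

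(iii) Take the parent-to-child relation of $T_e$, with finite sequences coded by numbers.
\end{proof}

\end{document}
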